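# Convergence of Notification Pacing: An Area Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Kroer, Sinha, Zhang, Cheng and Zhou allocate mobile notifications through first-price auctions in which notification types bid and the platform adds a subsidy. Their main theorem bounds the mean-square error of the pacing multipliers learned by the PACE algorithm, with rate $(6+\log t)/t$. Its proof relies on the convergence theory of dual averaging and on equilibrium theory for infinite-dimensional Fisher markets.

We give a short proof that needs neither. One first-order condition supplies everything required about the market. The rest is a deterministic estimate for a single bidder, obtained by comparing a Riemann sum with the area under a monotone curve. The argument gives the stated constant, for arbitrary initial multipliers and tie-breaking. It also makes explicit a choice of currency unit that the original statement needs, and it gives the corresponding bound in every other unit.

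## 1 Introduction

An app can send each user only a limited number of notifications, and many notification types compete for them. Kroer et al. [1] treat this competition as a market. Each type receives a budget of artificial currency, and so does the platform. Bids are valuations scaled by *pacing multipliers*. The PACE algorithm sets each multiplier to the bidder's budget divided by its average utility so far, subject to a cap.

The main guarantee for this system [1, Theorem 2] is that, given the equilibrium user prices, the multipliers $\beta^t$ approach their equilibrium values $\beta^*$:

$$
\mathbb E\|\beta^t-\beta^*\|^2\le \frac{(6+\log t)\,G^2}{t\,\min_k \underline u_k^2},
\qquad G^2=\max_i\mathbb E\big[(\sqrt{v_i}+\sqrt{v_p})^2\big]. \tag{1}
$$

Here $v_i$ and $v_p$ are the valuations of type $i$ and of the platform, and $\underline u_k$ is the proportional utility of bidder $k$. The left side of (1) depends on the unit of currency and the right side does not, so a unit has to be fixed. The proof in [1] implicitly uses one in which each budget $B_k$ is at most $\underline u_k$. This can always be arranged without changing any allocation.

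In this work, we prove (1) from first principles in these units, together with its counterpart for arbitrary budgets. The proof consists of Proposition 1, Lemma 1 and a sum over bidders. It invokes no result from the literature.

### 1.1 Related Work

PACE is due to Gao, Kroer and Peysakhovich [2], who identify it with dual averaging and apply a theorem of Xiao [3]. Xiao's analysis bounds the regret and then relates regret to the distance from the optimum. Kroer et al. [1] follow this route, adding a proportionality result and the infinite-dimensional equilibrium theory of Gao and Kroer [4]. Later analyses of PACE for nonstationary arrivals [5] and without caps [6] also go through dual averaging. This is the simplest earlier route that we know of. Its constant is the second moment of the whole vector of per-period utilities, which can exceed $G^2$ by a factor proportional to the number of types (Section 4).

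Several of our ingredients have precedents. Summing scalar potentials whose first-order change has a favorable sign is the method of Blackwell [7], as developed by Hart and Mas-Colell [8] and Cesa-Bianchi and Lugosi [9]. Our area is a one-dimensional Fenchel coupling, a standard Lyapunov function for dual averaging [10], although we need no facts about conjugate functions. Neely [11] gives a related Frank–Wolfe analysis of running-average scheduling. Telescoping logarithms of cumulative utility is familiar from online Nash welfare maximization with adversarial inputs [12, 13].

Our contribution is the single-bidder inequality of Lemma 1 and the proof built on it. Since the error terms in that inequality telescope on every sample path, no second-moment estimate is needed.

### 1.2 Proof Overview

**The market.** On average, a change in the multipliers moves utilities in the same direction, in the sense of inner products. This holds because the auction selects the highest bid.

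**A single bidder.** A bidder's multiplier error is a monotone function of its accumulated surplus utility. The sum of the errors times the surplus increments is therefore a Riemann sum for an area, and that area dominates the squared final error.

**The sum over bidders.** The first observation says that these Riemann sums have nonpositive total in expectation. Only their logarithmic discretization errors remain.

## 2 Model and Notations

There are $n$ notification types and $m$ users. The index $k$ ranges over all *bidders*, namely the types $i\in[n]$ and the platform $p$. Bidder $k$ has budget $B_k>0$ and budget share $f_k=B_k/\sum_l B_l$. User $j$ has supply $s_j$. Budgets, supplies and utilities are measured per period.

Each period brings an independent draw $\theta$ from a fixed distribution. The draw specifies a user $j$ and, for every type $i$, valuations $v_i,v_{pi}\in[0,1]$. These are the values to the type and to the platform of sending that type's notification to $j$. We write $v_p=\max_i v_{pi}$. In the notifications first-price pacing equilibrium (nFPPE) setting of [1], only one type is active in each period, and $v_p$ is the platform's value for its notification. We allow any number of active types.

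An *allocation rule* assigns to each $\theta$ a vector $x\ge0$ with $\sum_i x_i\le1$. It is *feasible* if each user $j$ receives at most $s_j$ notifications per period in expectation. Its utilities are

$$
u_i(x)=\mathbb E[v_ix_i],\qquad u_p(x)=\mathbb E\Big[\sum_i v_{pi}x_i\Big].
$$

The *proportional utility* of bidder $k$ is $\underline u_k=f_k\,u_k(x^k)$, where $x^k$ is the feasible rule that spreads each user's supply evenly over that bidder's opportunities. We use only the feasibility of $x^k$, so any other feasible rule may take its place. As (1) requires, we assume $\underline u_k>0$.

The *underlying market equilibrium* of [1] is given by a minimizer $(\beta^*,p^*)$, over $\beta,p\ge0$, of

$$
K(\beta,p)-\sum_k B_k\log\beta_k,
\qquad
K(\beta,p)=\mathbb E\Big[\max_i\,(\beta_iv_i+\beta_pv_{pi}-p_j)\Big]^+ +\sum_{j=1}^m s_jp_j. \tag{2}
$$

Necessarily $\beta^*>0$. We define $u_k^*=B_k/\beta_k^*$. We will not need an allocation that realizes these utilities.

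## 3 First-Price (FP) Auction

Fix the user prices $p^*$. Given multipliers $\beta$, the auction selects a type with the largest combined bid $\beta_iv_i+\beta_pv_{pi}$ and sends its notification if that bid reaches $p_j^*$. Ties may be resolved arbitrarily. Let $g(\beta,\theta)\in[0,1]^{n+1}$ be the resulting utility vector. If the notification of type $i$ is sent, its entries are $v_i$ for that type, $v_{pi}$ for the platform, and zero elsewhere. If nothing is sent, it is zero.

**Monotonicity and fairness guarantees.** The next proposition contains all that we use about the market. Proofs are collected in Appendix A.

**Proposition 1.**

(a) For every $\beta\ge0$, we have $\mathbb E\,\langle\beta^*-\beta,\ g(\beta,\theta)-u^*\rangle\le0$.

(b) For every bidder $k$, we have $\underline u_k\le u_k^*\le1$.

## 4 Online Algorithm for nFPPE

**PACE algorithm.** Start from any $\beta^0\ge0$. In period $t\ge1$, run the auction with multipliers $\beta^{t-1}$, collect the utilities $g^t=g(\beta^{t-1},\theta^t)$, and set

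$$
\beta_k^t=\frac{B_k}{\max\big\{(g_k^1+\dots+g_k^t)/t,\ \underline u_k\big\}}\qquad\text{for every bidder }k.
$$

Each multiplier depends only on its owner's utilities. We can therefore study one bidder at a time, on an arbitrary utility sequence.

**Lemma 1 (single bidder).** Let $B>0$ and $0<\underline u\le u\le1$, and put

$$
b(z)=\frac{B}{\max\{z,\underline u\}},\qquad c=\frac B{\underline u},\qquad L=\frac B{\underline u^2}.
$$

Given any $g_1,g_2,\ldots\in[0,1]$, let $U_t=g_1+\dots+g_t$ and $e_t=b(u)-b(U_t/t)$. Then for every $t\ge1$,

$$
\frac{t\,e_t^2}{2L}\ \le\ \sum_{\tau=1}^{t-1}e_\tau\,(g_{\tau+1}-u)+\frac c2\,(6+\log t).
$$

Summing this inequality over bidders gives the theorem. Write $c_k=B_k/\underline u_k$ for the cap on bidder $k$'s multiplier, and let $\sigma=\min_k\underline u_k^2/B_k$.

**Theorem 1.** For all positive budgets and every $t\ge1$, the PACE multipliers satisfy

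$$
\mathbb E\|\beta^t-\beta^*\|^2\ \le\ \frac{6+\log t}{t\,\sigma}\sum_kc_k\ \le\ \frac{(6+\log t)\,G^2}{t\,\sigma^2}. \tag{3}
$$

In particular, (1) holds in any currency unit for which $B_k\le\underline u_k$ for all $k$.

The rest of this section discusses the statement and is not needed for its proof.

**The currency unit.** Multiplying budgets, prices and initial multipliers by $\lambda>0$ preserves every allocation and multiplies $\beta^t-\beta^*$ by $\lambda$. Both sides of (3) scale by $\lambda^2$, whereas the right side of (1) stays fixed. Hence (1) cannot hold in all units.

For example, take one type, one user with supply $1$, budgets both equal to $B$, and valuations uniform on $[0,1]$. Then $p^*=0$ and $\beta^*=(2B,2B)$ minimize (2), and both proportional utilities equal $1/4$. With probability $1/4$ we have $\beta_1^1=4B$. At $t=1$, the left side of (1) is thus at least $B^2$, while the right side is at most $384$.

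The proof in [1] uses the estimate $B_k/\beta_k^2\ge\underline u_k$ for $0<\beta_k\le c_k$, which holds exactly when $B_k\le\underline u_k$. Under the normalization of [2], budgets equal proportional utilities, so this condition is automatic there.

**The constant $G$.** The maximum over types in $G^2$ lies outside the expectation, so $G^2$ need not bound the moment $\mathbb E\|g^t\|^2$ used in dual averaging. Suppose that one uniformly random type is active, with value $1$ and platform value $1/n$, and that every notification is sent. Then $\mathbb E\|g^t\|^2\ge1$ but $G^2\le4/n$. Theorem 1 nevertheless holds with $G$ as stated. In the same units, (1) even holds with $v_{pi}$ in place of $v_p$ (Appendix A.3).

**Simultaneous auctions.** The constant in (1) refers to one user per period. The market model of [1] also permits valuations for all $m$ users at once, with one auction per user and the expectation in (2) summed over users. The same proof covers this case, and it also recovers the second-moment bound that dual averaging provides.

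**Proposition 2.** With simultaneous auctions, the first bound in (3) holds after multiplication by $m$. Moreover,

$$
\mathbb E\|\beta^t-\beta^*\|^2\le\frac{(4+\log t)\,\Gamma^2}{t\,\sigma^2},
$$

where $\Gamma^2$ is the expectation of the largest squared norm of a utility vector attainable in one period.

## 5 Conclusion and Future Work

The convergence of notification pacing follows from the monotonicity of the auction and an area estimate for each bidder. The platform needs no separate treatment, because Lemma 1 does not depend on where a bidder's utilities come from. As in [1], we have taken the equilibrium user prices as given. Lemma 1 remains valid when prices change over time, so an analysis of learned prices could start from an approximate form of Proposition 1(a).

## A Additional Proofs

### A.1 For Section 3

*Proof of Proposition 1.* Write $K^*=K(\beta^*,p^*)$. Since $K$ is convex, first-order optimality in (2) along the segment from $(\beta^*,p^*)$ to any $(\beta,p)\ge0$ gives

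$$
\langle\beta-\beta^*,u^*\rangle\le K(\beta,p)-K^*. \tag{4}
$$

The auction's decision attains the maximum in $K(\beta,p^*)$, and the same decision is available at $\beta^*$. Therefore

$$
K(\beta,p^*)-K^*\le\mathbb E\,\langle\beta-\beta^*,g(\beta,\theta)\rangle.
$$

Together with (4), this proves (a). Taking $\beta-\beta^*$ to be the $k$th unit vector in (a) gives $u_k^*\le\mathbb E\,g_k(\beta,\theta)\le1$.

Under a feasible rule $x$, the expected total price of the notifications sent is at most $\sum_js_jp_j^*$. Splitting each combined bid into the price and the remainder therefore gives $\langle\beta^*,u(x)\rangle\le K^*$. Also, (4) at $(\beta,p)=0$ gives $K^*\le\sum_lB_l$. Hence $\beta_k^*\,u_k(x^k)\le\sum_lB_l$, which rearranges to $\underline u_k\le u_k^*$. ∎

### A.2 For Section 4

*Proof of Lemma 1.* The function $h(y)=b(u)-b(u+y)$ is nondecreasing and $L$-Lipschitz on $\mathbb R$, with $h(0)=0$ and $|h|\le c$. Define the surplus and the area by

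$$
S_t=U_t-tu,\qquad A_t(r)=\int_0^r h(y/t)\,dy.
$$

Then $e_t=h(S_t/t)$. Increasing $t$ flattens the curve, so $0\le A_{t+1}(r)\le A_t(r)$ for every real $r$.

The curve $y\mapsto h(y/t)$ has slope at most $L/t$ and reaches height $e_t$ at $S_t$. The region of area $A_t(S_t)$ thus contains a triangle of height $|e_t|$ and base $t|e_t|/L$. Using also $|h|\le c$ and $u\le1$, we get

$$
\frac{t\,e_t^2}{2L}\le A_t(S_t)\le A_t(S_t+u)+c. \tag{5}
$$

We now follow the growth of $A_t(S_t+u)$. With $U_0=0$, put

$$
\rho_\tau=\int_0^{g_{\tau+1}}\frac{y}{U_\tau+y}\,dy\qquad(\tau\ge0).
$$

Initially, $A_1(S_1+u)=A_1(g_1)\le cg_1=c\rho_0$. For $\tau\ge1$, we have $S_{\tau+1}+u=S_\tau+g_{\tau+1}$ and $A_{\tau+1}\le A_\tau$, so

$$
\begin{aligned}
&A_{\tau+1}(S_{\tau+1}+u)-A_\tau(S_\tau+u)-e_\tau(g_{\tau+1}-u)\\
&\qquad\le\int_u^{g_{\tau+1}}\Big[b\Big(\frac{U_\tau}{\tau}\Big)-b\Big(\frac{U_\tau+y}{\tau}\Big)\Big]dy\ \le\ c\rho_\tau.
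\end{aligned} \tag{6}
$$

For the last step, the integrand is nonnegative for $y\ge0$, so replacing the lower limit by $0$ can only increase the integral. The integrand is at most $cy/(U_\tau+y)$ because $z\,b(z)$ is nondecreasing and $b\le c$.

It remains to sum the $\rho_\tau$ over $0\le\tau<t$. Since $\rho_\tau\le g_{\tau+1}\le1$, the initial terms, those with $U_\tau<1$, total at most $2$. In each later term the weight $1/(U_\tau+y)$ is decreasing in $y$, so replacing the numerator $y$ by its mean $g_{\tau+1}/2\le1/2$ can only increase the integral. Thus

$$
\rho_\tau\le\tfrac12\log(U_{\tau+1}/U_\tau).
$$

These bounds telescope to at most $\frac12\log t$, because $U_t\le t$. Summing (6) and applying (5) gives

$$
\frac{t\,e_t^2}{2L}\le\sum_{\tau=1}^{t-1}e_\tau(g_{\tau+1}-u)+c\Big(2+\frac12\log t\Big)+c.\qquad∎
$$

*Proof of Theorem 1.* By Proposition 1(b), Lemma 1 applies to bidder $k$ with $u=u_k^*$, and then $b(u)=\beta_k^*$. So $e_t=\beta_k^*-\beta_k^t$ and $1/L\ge\sigma$. Summing over bidders,

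$$
\frac{t\sigma}{2}\|\beta^t-\beta^*\|^2\le\sum_{\tau=1}^{t-1}\langle\beta^*-\beta^\tau,\ g^{\tau+1}-u^*\rangle+\frac{6+\log t}{2}\sum_kc_k.
$$

Conditionally on the first $\tau$ periods, the $\tau$th inner product has nonpositive expectation by Proposition 1(a). This proves the first inequality in (3).

For the second, each $u_k(x^k)$ is at most $\mathbb E\,v_k\le G^2$. Hence

$$
\sigma\sum_kc_k\le\sum_k\underline u_k\le\sum_kf_kG^2=G^2.
$$

Finally, if $B_k\le\underline u_k$ for all $k$, then $\sigma\ge\min_k\underline u_k$, and (1) follows. ∎

### A.3 For the Variants in Section 4

*Replacing $v_p$ by $v_{pi}$.* Let $\tilde G^2=\max_i\mathbb E[(\sqrt{v_i}+\sqrt{v_{pi}})^2]$ and $\ell=\min_k\underline u_k$. Since the $n+1$ shares $f_k$ sum to one,

$$
n\tilde G^2\ge\sum_i\mathbb E[v_i+v_{pi}]\ge\sum_ku_k(x^k)\ge\ell\sum_k\frac1{f_k}\ge(n+1)^2\ell.
$$

When every $c_k\le1$, it follows that $\sigma^{-1}\sum_kc_k\le(n+1)/\ell\le\tilde G^2/\ell^2$. The first bound in (3) then gives (1) with $\tilde G$ in place of $G$. ∎

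*Proof of Proposition 2.* The proof of Proposition 1 applies with utilities and prices summed over users. The only change is that $g_k\le m$, and hence $u_k^*\le m$. Apply Lemma 1 after dividing $B$, $\underline u$, $u$ and every $g_t$ by $m$. This preserves $e_t$ and $c$ and multiplies $L$ by $m$, so summing over bidders proves the first claim.

For the second claim, use the Lipschitz bound in place of the cap at three points in the proof of Lemma 1:

- Since $h\ge-Lu$ on $[-u,\infty)$, the term $c$ in (5) may be replaced by $Lu^2$.
- The initial area satisfies $A_1(g_1)\le Lg_1^2/2$.
- The integrand in (6) is at most $Ly/\tau$.

None of these estimates needs an upper bound on $u$ or $g_t$. They give

$$
\frac{t\,e_t^2}{2L}\le\sum_{\tau=1}^{t-1}e_\tau(g_{\tau+1}-u)+\frac L2\Big(2u^2+g_1^2+\sum_{\tau=1}^{t-1}\frac{g_{\tau+1}^2}{\tau}\Big).
$$

Proposition 1(a) at $\beta=\beta^*+u^*$ yields $\|u^*\|^2\le\mathbb E\langle u^*,g(\beta,\theta)\rangle\le\|u^*\|\,\Gamma$, so $\|u^*\|\le\Gamma$. Now sum over bidders and take expectations as before, using $L\le1/\sigma$, $\mathbb E\|g^\tau\|^2\le\Gamma^2$ and $\sum_{\tau=1}^{t-1}1/\tau\le1+\log t$. ∎
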